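\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Sf}{\mathcal S_f}
\newcommand{\Fk}{\mathcal F_k}

\title{A Simple and Sample-Optimal Quantum Learner for Fourier-Sparse Boolean Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye recently proved that a Boolean function with at most $k$ nonzero Fourier coefficients can be learned exactly from $O(k\log^2k/\log\log k)$ uniform quantum examples, measured one at a time. We give a short, self-contained proof of this theorem. The proof yields the stronger bound $O(k\log k)$, which is optimal. Our learner draws one batch of Fourier samples and then repeats a weighted least-squares fit on the sampled coefficients alone. Each fit uses $O(k)$ classical examples and halves the expected distance to the target. The analysis consists of a scalar tail bound, a completed square, and a fourth-moment estimate. It needs neither a set covering the Fourier support nor any theorem from compressed sensing.
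\end{abstract}

\section{Introduction}
\label{sec:intro}
A Boolean function on $n$ bits is \emph{$k$-Fourier-sparse} if it is a linear combination of at most $k$ parity functions. This class shows clearly what quantum data can offer a learner. The number of random classical examples needed to identify such a function grows with $n$, while the number of quantum examples can be bounded in terms of $k$ alone.

\paragraph*{Exact Learning from Examples.}
The unknown target is a $k$-Fourier-sparse function $f:\F_2^n\to\{-1,1\}$. The learner knows $n$ and $k$ and must determine $f$ on all inputs. A \emph{uniform classical example} reveals a uniformly random point $X$ together with $f(X)$. A \emph{uniform quantum example}~\cite{BJ} is a copy of
\begin{equation}
 |\psi_f\rangle\coloneqq2^{-n/2}\sum_{x\in\F_2^n}|x\rangle\,\bigl|\tfrac{1-f(x)}2\bigr\rangle .
 \label{eq:example}
\end{equation}
One measurement of this state produces a classical example. Another produces, half of the time, a \emph{Fourier sample}: a subset $S\subseteq[n]$ drawn with probability $\widehat f(S)^2$.

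\paragraph*{The Gap in Known Bounds.}
Arunachalam, Chakraborty, Lee, Paraashar, and de Wolf~\cite{ACLPW} placed the number of copies needed between $\Omega(k\log k)$ and $O(k^{3/2}\log^2k)$. Ye~\cite{Ye} lowered the upper bound to $O(k\Lambda(k))$, where $\Lambda(k)\coloneqq\log^2k/\log\log k$ for $k\ge3$ and $\Lambda(k)\coloneqq1$ otherwise.

\paragraph*{Where the Difficulty Lies.}
A nonzero coefficient may be as small as about $1/k$, so a near-linear number of Fourier samples can miss almost all of the support. Both earlier learners respond by building a larger set that contains the support and then solving a sparse-recovery problem inside it. We show that both steps can be dropped. The coefficients on the subsets that were actually sampled already determine the target.

\subsection{Main Results}
We write $\log$ for the binary logarithm and read $\log k$ as $\max\{1,\log k\}$ inside asymptotic notation.

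\begin{theorem}[Quantum upper bound]
\label{thm:main}
Let $n\ge1$, $1\le k\le2^n$, and $0<\delta\le1/3$. There is a learner that uses $O(k\log(k/\delta))$ uniform quantum examples of any $k$-Fourier-sparse $f:\F_2^n\to\{-1,1\}$ and, with probability at least $1-\delta$, outputs exactly the list
\[
 \{(S,\widehat f(S)):\widehat f(S)\ne0\}.
\]
Every copy is measured on its own, in the Hadamard basis or the computational basis, and the bases are fixed in advance.
\end{theorem}

The main theorem of Ye~\cite[Theorem~1.1]{Ye} gives the same output, also by separate measurements, from $O(k\Lambda(k))$ copies at error $1/3$ and from $O(k\Lambda(k)\log(1/\delta))$ copies at error $\delta$. Since $\log(k/\delta)=O(\Lambda(k)\log(1/\delta))$, Theorem~\ref{thm:main} implies both bounds, and no separate amplification step is needed.

Ye's proof forms an iterated sumset of groups of Fourier samples and shows, through the multilinear extension of majority, that it covers the support. It then invokes the recovery theorem of Cand\`es and Plan~\cite{CP}, which itself rests on matrix concentration and the construction of a dual certificate. Our proof uses none of these ingredients. Apart from Fourier inversion, Plancherel's identity, and Markov's inequality, every fact it needs is proved below.

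At error $1/3$, every learner needs $\Omega(k\log k)$ copies. This is~\cite[Theorem~5]{ACLPW} for $k\le2^{cn}$ with $c<1$ fixed, and~\cite[Proposition~A.1]{Ye} derives it for all $k\le 2^n$ from the quantum coupon-collector bound~\cite{QCC}. These lower bounds play no role in our proof, but together with Theorem~\ref{thm:main} they close the gap.

\begin{corollary}[Tight quantum sample complexity]
For all $n\ge1$ and $1\le k\le2^n$, the number of uniform quantum examples necessary and sufficient to learn $k$-Fourier-sparse Boolean functions exactly, with probability at least $2/3$, is $\Theta(k\log k)$.
\end{corollary}

Like Ye's theorem, Theorem~\ref{thm:main} counts copies only. Our learner minimizes over all $k$-Fourier-sparse Boolean functions, whereas Ye's solves a linear program of size quasi-polynomial in $k$. We claim no improvement in running time.

\subsection{Related Work}
\paragraph*{Sampling Parity Functions.}
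Bruck and Smolensky~\cite{BS} obtained threshold representations of Boolean functions by averaging randomly chosen parity functions, and Haviv and Regev~\cite{HR} applied this method to classical learning of Fourier-sparse functions. The particular average in~\eqref{eq:P}, which gives a Fourier sample $S$ the weight $1/\widehat f(S)$, is due to Ye, as is the computation of its first two moments~\cite[Lemma~3.2]{Ye}. It is the starting point of our proof.

\paragraph*{Chow Parameters.}
Chow~\cite{Chow} showed that a linear threshold function is determined among Boolean functions by its coefficients of degree at most one, and Bruck~\cite{Bruck} extended this to polynomial threshold functions. Birkendorf et al.~\cite{BDJKS} gave a robust version for small integer weights; see~\cite{DDFS} for later developments. The last step of Section~\ref{sec:separate} is Chow's argument with a margin.

\paragraph*{Estimation from Residuals.}
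Spending fresh samples on the residual of the current approximation, so that the variance falls along with the error, is the method of sequential control variates~\cite{Halton,Munos}. Gross's golfing scheme~\cite{Gross}, used in~\cite{CP}, follows a similar pattern, and iterative refinement of Chow parameters appears in~\cite{DKS}. The step for which we know no precedent is Lemma~\ref{lem:fit}, which turns coefficient estimates back into a Boolean function.

\subsection{Proof Overview}
\paragraph*{Part I: Separating the Target by Fourier Samples.}
Average $\chi_S/\widehat f(S)$ over $O(k\log k)$ Fourier samples. At almost every input, this average has the sign of $f$ and magnitude at least $1/2$. It therefore correlates better with $f$ than with any other sparse Boolean function $h$. In Fourier terms, the distance from $h$ to $f$ is at most twice the average of $1-\widehat h(S)/\widehat f(S)$ over the samples.

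\paragraph*{Part II: Halving the Error.}
Suppose a hypothesis $g$ errs on an $\varepsilon$ fraction of the inputs. Applying $q$ classical examples to $f-g$ estimates each coefficient of $f$ with variance $O(\varepsilon/q)$. We then choose the sparse Boolean function whose sampled coefficients are closest, in a weighted sense, to \emph{twice} these estimates. Doubling makes the linear part of the loss match the expression from Part~I. The new expected error is $O(k)$ times the variance, hence at most $\varepsilon/2$ for some $q=O(k)$. Distinct sparse functions are $\Omega(1/k)$ apart, so $O(\log k)$ rounds reach $f$.

\section{Preliminaries}
\label{sec:prelim}
The facts in this section are standard. We include their proofs for completeness.

\subsection{Fourier Analysis}
The symbols $\E_x$ and $\Pr_x$ refer to a uniform $x\in\F_2^n$. For $S\subseteq[n]=\{1,\ldots,n\}$ and $h:\F_2^n\to\R$, put $\chi_S(x)\coloneqq(-1)^{\sum_{i\in S}x_i}$ and $\widehat h(S)\coloneqq\E_x[h(x)\chi_S(x)]$. Fourier inversion and Plancherel's identity read
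\[
 h=\sum_S\widehat h(S)\chi_S,\qquad
 \E_x[h(x)h'(x)]=\sum_S\widehat h(S)\widehat{h'}(S).
\]
Let $\Fk$ be the finite set of $k$-Fourier-sparse functions $\F_2^n\to\{-1,1\}$, and let $\dist(g,h)\coloneqq\Pr_x[g(x)\ne h(x)]$. From now on we fix the target $f\in\Fk$ and write $\Sf\coloneqq\{S:\widehat f(S)\ne0\}$.

\begin{lemma}[Granularity~\cite{GOSSW} and minimum distance~\cite{HR}]
\label{lem:basic}
Every $S\in\Sf$ has $|\widehat f(S)|\ge1/k$. Every $h\in\Fk\setminus\{f\}$ has $\dist(f,h)\ge1/(2k)$.
\end{lemma}
\begin{proof}
Choose $r\ge1$ with $k<2^r\le2k$. Two distinct parity functions agree on $r$ random points with probability $2^{-r}$. Hence there are points $x_1,\ldots,x_r$ such that each $\chi_U$ with $U\in\Sf\setminus\{S\}$ differs from $\chi_S$ on at least one of them. The average of $f\chi_S$ over their $2^r$ subset sums is
\[
 \sum_{U\in\Sf}\widehat f(U)\prod_{i=1}^r\frac{1+\chi_U(x_i)\chi_S(x_i)}2=\widehat f(S).
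\]
A nonzero average of $2^r$ signs has magnitude at least $2/2^r\ge1/k$.

For the second claim, $f-h$ has at most $2k$ nonzero coefficients, each of magnitude at most $\E_x|f-h|=2\dist(f,h)$. Fourier inversion at a point where $f\ne h$ gives $2\le4k\dist(f,h)$.
\end{proof}

\subsection{Quantum Examples}
Measuring~\eqref{eq:example} in the computational basis yields a uniform classical example. A Hadamard gate on each qubit turns~\eqref{eq:example} into
\[
 \frac1{\sqrt2}\Bigl(|0^n\rangle|0\rangle+\sum_S\widehat f(S)|S\rangle|1\rangle\Bigr),
\]
where subsets are written as $n$-bit strings. A \emph{Fourier trial}~\cite{BJ} measures this state in the computational basis and returns the first $n$ bits if the last bit is $1$. It thus returns each $S$ with probability $\widehat f(S)^2/2$, and otherwise returns nothing.

\subsection{A Probability Inequality}
\begin{proposition}[Bernstein-type bound]
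\label{prop:tail}
Let $b>0$, let $Y$ be a random variable with $|Y|\le b$ and $\E Y^2\le b$, and let $\bar Y$ be the average of $m$ independent copies of $Y$. Each of the events $\bar Y\ge\E Y+\frac12$ and $\bar Y\le\E Y-\frac12$ has probability at most $e^{-m/(16b)}$.
\end{proposition}
\begin{proof}
Put $\lambda\coloneqq1/(4b)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\E e^{\lambda Y}\le e^{\lambda\E Y+\lambda^2b}$. Markov's inequality for $e^{\lambda m\bar Y}$ bounds the first probability by $e^{m(\lambda^2b-\lambda/2)}=e^{-m/(16b)}$. For the second, replace $Y$ by $-Y$.
\end{proof}

\section{Separating the Target by Fourier Samples}
\label{sec:separate}
Perform $m$ independent Fourier trials. Let $T\subseteq\Sf$ consist of the subsets returned, and give each $S\in T$ the weight
\begin{equation}
 w_S\coloneqq\frac2m\cdot\#\{\text{trials that return }S\}.
 \label{eq:weights}
\end{equation}
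Call the weights $w$ \emph{good} if
\begin{align}
 \sum_{S\in T}\frac{w_S}{\widehat f(S)^2}&\le2k,
 \label{eq:size}\\
 \sum_{S\in T}w_S\,\frac{\widehat f(S)-\widehat h(S)}{\widehat f(S)}&\ge\frac12\dist(f,h)
 \qquad\text{for every }h\in\Fk.
 \label{eq:separation}
\end{align}

\begin{lemma}[The weights are good]
\label{lem:good}
The weights are good with probability at least $1-21k^2e^{-m/(32k)}$.
\end{lemma}
\begin{proof}
Given $\varphi:\Sf\to[-1,1]$, let $Y\coloneqq2\varphi(S)/\widehat f(S)$ if a trial returns $S$, and $Y\coloneqq0$ if it returns nothing. Lemma~\ref{lem:basic} gives $|Y|\le2k$. Moreover,
\[
 \E Y=\sum_{S\in\Sf}\varphi(S)\widehat f(S),\qquad
 \E Y^2=2\sum_{S\in\Sf}\varphi(S)^2\le2k,\qquad
 \bar Y=\sum_{S\in T}\frac{w_S\,\varphi(S)}{\widehat f(S)},
\]
where $\bar Y$ is the average over the $m$ trials. So Proposition~\ref{prop:tail} applies with tail probability $p\coloneqq e^{-m/(32k)}$.

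First take $\varphi(S)=1/(k\widehat f(S))$. Then $\E Y\le1$, and $k\bar Y$ is the left side of~\eqref{eq:size}. Thus~\eqref{eq:size} fails with probability at most $p$.

Next fix $x$ and take $\varphi(S)=f(x)\chi_S(x)$. Then $\E Y=f(x)^2=1$ and $\bar Y=f(x)P(x)$, where
\begin{equation}
 P\coloneqq\sum_{S\in T}\frac{w_S}{\widehat f(S)}\chi_S.
 \label{eq:P}
\end{equation}
Hence $|P|\le2k$ everywhere, and $\beta\coloneqq\Pr_x[f(x)P(x)\le1/2]$ has expectation at most $p$. By Markov's inequality, $\beta\le1/(20k^2)$ except with probability at most $20k^2p$.

It remains to deduce~\eqref{eq:separation} from $\beta\le1/(20k^2)$. We may assume $h\ne f$. Wherever $h$ and $f$ differ, $(f-h)P=2fP$. This quantity is always at least $-4k$, and it exceeds $1$ outside a $\beta$ fraction of all inputs. By Plancherel's identity, the left side of~\eqref{eq:separation} is therefore
\[
 \E_x[(f-h)P]\ \ge\ \dist(f,h)-(4k+1)\beta\ \ge\ \dist(f,h)-\frac1{4k}\ \ge\ \frac12\dist(f,h),
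\]
where the last step uses Lemma~\ref{lem:basic}.
\end{proof}

\section{Halving the Error with Classical Examples}
\label{sec:halve}

\subsection{Fitting to Doubled Estimates}
Given estimates $a=(a_S)_{S\in T}$ of the sampled coefficients and a number $\tau>0$, define the loss
\begin{equation}
 L_{a,\tau}(h)\coloneqq\sum_{S\in T}w_S\,\frac{(\widehat h(S)-2a_S)^2}{a_S^2+\tau}.
 \label{eq:loss}
\end{equation}
To see where this comes from, note that a Fourier sample $S$ has negative log-likelihood $-\ln v^2$ under a hypothesis with $\widehat h(S)=v$. Up to an additive constant, the second-order Taylor polynomial of $-\ln v^2$ at $v=a_S$ is $(v-2a_S)^2/a_S^2$. The term $\tau$ guards against estimates near zero.

\begin{lemma}[Error of the fit]
\label{lem:fit}
Let $w$ be good, let $a\in\R^T$ and $\tau>0$, and let $h$ minimize $L_{a,\tau}$ over $\Fk$. Then
\[
 \dist(f,h)\le\sum_{S\in T}\frac{w_S}{\widehat f(S)^2}\,\rho_S,
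 \qquad\text{where}\quad
 \rho_S\coloneqq\frac{\bigl((a_S-\widehat f(S))^2+\tau\bigr)^2}{\tau}.
\]
\end{lemma}
\begin{proof}
Fix $S\in T$ and abbreviate
\[
 u\coloneqq\widehat f(S),\qquad
 d\coloneqq\widehat f(S)-\widehat h(S),\qquad
 D\coloneqq a_S^2+\tau,\qquad
 c\coloneqq\frac Du-(2a_S-u)=\frac{(a_S-u)^2+\tau}{u}.
\]
Since $(\widehat h(S)-2a_S)^2-(u-2a_S)^2=d^2+2d(2a_S-u)$, we have
\[
 \frac{2d}u-\frac{(\widehat h(S)-2a_S)^2-(u-2a_S)^2}{D}
 =\frac{2dc-d^2}{D}\le\frac{c^2}{D}\le\frac{c^2}{\tau}=\frac{\rho_S}{u^2}.
\]
Multiply by $w_S$ and sum over $T$. The terms $2d/u$ contribute at least $\dist(f,h)$, by~\eqref{eq:separation}. The subtracted fractions sum to $L_{a,\tau}(h)-L_{a,\tau}(f)$, which is at most zero because $f\in\Fk$.
\end{proof}

\subsection{One Round of Refinement}
Lemma~\ref{lem:fit} suggests taking $\tau$ comparable to the variance of the estimates. Algorithm~\ref{alg:refine} computes the estimates from one batch of examples and chooses $\tau$ from a second batch.

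\begin{algorithm}[ht]
\caption{\textsc{Refine}$(w,g)$}
\label{alg:refine}
\begin{algorithmic}[1]
\Require Weights $(w_S)_{S\in T}$ and a hypothesis $g\in\Fk$
\State $q\gets100k$; draw $2q$ fresh uniform classical examples $(X_i,f(X_i))$, $1\le i\le2q$
\State $a_S\gets\widehat g(S)+\frac1q\sum_{i=1}^q\bigl(f(X_i)-g(X_i)\bigr)\chi_S(X_i)$ for each $S\in T$
\State $N\gets\#\{i:q<i\le2q,\ g(X_i)\ne f(X_i)\}$; $\tau\gets4(N+1)/q^2$
\State \Return a minimizer of the loss~\eqref{eq:loss} over $\Fk$, breaking ties in a fixed order
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Halving the expected error]
\label{lem:halve}
Fix good weights $w$ and any $g\in\Fk$. The output $h$ of Algorithm~\ref{alg:refine} satisfies $\E\dist(f,h)\le\frac12\dist(f,g)$.
\end{lemma}
\begin{proof}
Put $\varepsilon\coloneqq\dist(f,g)$ and $\mu\coloneqq q\varepsilon$, and fix $S\in T$. The variables $\xi_i\coloneqq\frac12(f(X_i)-g(X_i))\chi_S(X_i)$ lie in $\{-1,0,1\}$, with mean $\frac12(\widehat f(S)-\widehat g(S))$ and second moment $\varepsilon$. Setting $Z\coloneqq\sum_{i=1}^q(\xi_i-\E\xi_i)$, we get $a_S-\widehat f(S)=2Z/q$, and so
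\begin{equation}
 \rho_S=\frac4{q^2}\left(\frac{Z^4}{N+1}+2Z^2+N+1\right).
 \label{eq:rho}
\end{equation}
The summands of $Z$ are independent and centered. Each has magnitude at most $2$ and second moment at most $\varepsilon$, hence fourth moment at most $4\varepsilon$. Expanding the powers gives
\[
 \E Z^2\le\mu,\qquad \E Z^4\le3\mu^2+4\mu.
\]
The count $N$ is independent of $Z$ and binomial with parameters $q$ and $\varepsilon$. Thus $\E N=\mu$, and
\[
 \E\frac{\mu}{N+1}\le\E\frac{(q+1)\varepsilon}{N+1}
 =\sum_{j=0}^q\binom{q+1}{j+1}\varepsilon^{j+1}(1-\varepsilon)^{q-j}\le1.
\]
It follows that $\E[Z^4/(N+1)]\le3\mu+4$, and therefore $\E\rho_S\le4(6\mu+5)/q^2$.

If $g\ne f$, then $\mu\ge50$ by Lemma~\ref{lem:basic}, so $6\mu+5\le6.1\mu$. Lemma~\ref{lem:fit} and~\eqref{eq:size} now give
\[
 \E\dist(f,h)\le2k\cdot\frac{4\cdot6.1\mu}{q^2}=0.488\,\varepsilon\le\frac\varepsilon2.
\]
If $g=f$, then $Z=N=0$ in~\eqref{eq:rho}. The same two facts give $\dist(f,h)\le8k/q^2<1/(2k)$, so $h=f$ by Lemma~\ref{lem:basic}.
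\end{proof}

\section{The Learning Algorithm and Its Sample Complexity}
\label{sec:algorithm}
Algorithm~\ref{alg:main} computes the weights once and reuses them in every round.

\begin{algorithm}[ht]
\caption{\textsc{Learn}$(n,k,\delta)$}
\label{alg:main}
\begin{algorithmic}[1]
\Require Copies of $|\psi_f\rangle$ for some $f\in\Fk$
\State $m\gets\lceil32k\ln(42k^2/\delta)\rceil$; $R\gets\lceil\log(4k/\delta)\rceil$
\State Perform $m$ Fourier trials and compute the weights $w$ in~\eqref{eq:weights}
\State $g_0\gets$ the constant function $1$
\For{$t=1,\ldots,R$}
  \State $g_t\gets$ \textsc{Refine}$(w,g_{t-1})$, measuring one new copy for each classical example
\EndFor
\State \Return $\{(S,\widehat{g_R}(S)):\widehat{g_R}(S)\ne0\}$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We check that Algorithm~\ref{alg:main} has the stated properties.

\paragraph*{Success probability.}
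By Lemma~\ref{lem:good} and the choice of $m$, the weights are good except with probability at most $\delta/2$. Condition on any good $w$. The examples in round $t$ are independent of $w$ and $g_{t-1}$, so Lemma~\ref{lem:halve} and induction give $\E\dist(f,g_R)\le2^{-R}$. By Lemma~\ref{lem:basic} and Markov's inequality,
\[
 \Pr[g_R\ne f]=\Pr\Bigl[\dist(f,g_R)\ge\frac1{2k}\Bigr]\le2k\cdot2^{-R}\le\frac\delta2.
\]
The output is therefore the Fourier list of $f$ with probability at least $1-\delta$.

\paragraph*{Sample bound.}
Every execution measures $m$ copies in the Hadamard basis and $200kR$ copies in the computational basis, one copy at a time. The total is $m+200kR=O(k\log(k/\delta))$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{QCC}
S.~Arunachalam, A.~Belovs, A.~M. Childs, R.~Kothari, A.~Rosmanis, and R.~de Wolf.
Quantum coupon collector.
In \emph{Proceedings of TQC}, 2020.

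\bibitem{ACLPW}
S.~Arunachalam, S.~Chakraborty, T.~Lee, M.~Paraashar, and R.~de Wolf.
Two new results about quantum exact learning.
\emph{Quantum}, 5:587, 2021. arXiv:1810.00481.

\bibitem{BDJKS}
A.~Birkendorf, E.~Dichterman, J.~Jackson, N.~Klasner, and H.~U. Simon.
On restricted-focus-of-attention learnability of Boolean functions.
\emph{Machine Learning}, 30:89--123, 1998.

\bibitem{Bruck}
J.~Bruck.
Harmonic analysis of polynomial threshold functions.
\emph{SIAM Journal on Discrete Mathematics}, 3(2):168--177, 1990.

\bibitem{BS}
J.~Bruck and R.~Smolensky.
Polynomial threshold functions, $\mathrm{AC}^0$ functions, and spectral norms.
\emph{SIAM Journal on Computing}, 21(1):33--42, 1992.

\bibitem{BJ}
N.~H. Bshouty and J.~C. Jackson.
Learning DNF over the uniform distribution using a quantum example oracle.
\emph{SIAM Journal on Computing}, 28(3):1136--1153, 1999.

\bibitem{CP}
E.~J. Cand\`es and Y.~Plan.
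A probabilistic and RIPless theory of compressed sensing.
\emph{IEEE Transactions on Information Theory}, 57(11):7235--7254, 2011.

\bibitem{Chow}
C.-K. Chow.
On the characterization of threshold functions.
In \emph{Proceedings of the Symposium on Switching Circuit Theory and Logical Design}, pages 34--38, 1961.

\bibitem{DDFS}
A.~De, I.~Diakonikolas, V.~Feldman, and R.~A. Servedio.
Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces.
\emph{Journal of the ACM}, 61(2), 2014. arXiv:1206.0985.

\bibitem{DKS}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
Learning geometric concepts with nasty noise.
In \emph{Proceedings of STOC}, 2018. arXiv:1707.01242.

\bibitem{GOSSW}
P.~Gopalan, R.~O'Donnell, R.~A. Servedio, A.~Shpilka, and K.~Wimmer.
Testing Fourier dimensionality and sparsity.
\emph{SIAM Journal on Computing}, 40(4):1075--1100, 2011.

\bibitem{Gross}
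D.~Gross.
Recovering low-rank matrices from few coefficients in any basis.
\emph{IEEE Transactions on Information Theory}, 57(3):1548--1566, 2011.

\bibitem{Halton}
J.~H. Halton.
Sequential Monte Carlo.
\emph{Proceedings of the Cambridge Philosophical Society}, 58:57--78, 1962.

\bibitem{HR}
I.~Haviv and O.~Regev.
The list-decoding size of Fourier-sparse Boolean functions.
\emph{ACM Transactions on Computation Theory}, 8(3), 2016. arXiv:1504.01649.

\bibitem{Munos}
R.~Munos.
Geometric variance reduction in Markov chains: Application to value function and gradient estimation.
\emph{Journal of Machine Learning Research}, 7:413--427, 2006.

\bibitem{Ye}
Z.~Ye.
Nearly optimal quantum sample complexity of learning Fourier-sparse Boolean functions.
arXiv:2610.17648, 2026.

\end{thebibliography}
\end{document}
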